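\documentclass[conference,onecolumn,12pt]{IEEEtran}
\usepackage[margin=0.99in]{geometry}
\usepackage{amsthm,amsmath,amssymb,cite}
\newcommand{\Exp}{\mathsf E}
\newcommand{\Prob}{\mathsf P}
\newcommand{\diff}{{\rm d}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{profile}{Profile}

\begin{document}
\title{Many Strategic Operators in an Unlicensed Band:\\ A Revenue Limit and the Value of Overlap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\pagestyle{plain}

\begin{abstract}
An unlicensed band is open to everyone, so a rule for sharing it has to work when operators are numerous. Teng, Guo and Honig showed that a given number of strategic operators can share such a band orthogonally if they are patient enough. This paper studies how far that conclusion extends when the number of operators $n$ grows as the discount factor $\delta$ tends to 1. The operators are colocated, obtain Shannon rates under a power density limit $P>e-1$, and have i.i.d.\ private traffic. Their common concave utility behaves like a traffic-dependent multiple of $x^\alpha$ at small bandwidth $x$. In perfect public equilibrium, full efficiency is asymptotically attainable if $\kappa=\lim n^\alpha(1-\delta)$ is below an explicit threshold, and unattainable if $\kappa$ is above it. For direct equilibria, in which public information determines spectrum use, the best limiting revenue is found exactly for all but countably many $\kappa$. For linear utilities the formula holds for every $\kappa$ and without directness. Above the threshold, the limit is attained by making all operators overlap on part of the band. With complete overlap, a constant-factor gain over uncoordinated sharing is sustained for all large $n$ at one fixed discount factor. If entry precedes transmission, the same scheme deters excess entry for all small investment costs, again at one fixed discount factor.
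\end{abstract}

\section{Introduction}

Operators in unlicensed spectrum face little regulation beyond a limit on the transmit power spectral density (PSD). Each is tempted to transmit at full power everywhere, and all suffer when all do so. Etkin, Parekh and Tse \cite{EPT} showed that repeated interaction can remove this inefficiency. Teng, Guo and Honig \cite{TGH} added general utilities, entry and private traffic. They proposed a static partition of the band and a dynamic scheme for lending spectrum. Both schemes are orthogonal, and both are enforced by the threat of full-power transmission. Their results fix the number of operators $n$, or the investment cost, and then take the discount factor $\delta$ close enough to 1.

This order of limits hides a difficulty. An operator's share of the band shrinks like $1/n$, while the amount it can seize by transmitting over everyone else does not shrink. Two questions follow: 1) What is the largest revenue that a self-enforcing scheme can deliver when $n$ is large relative to the operators' patience? and 2) can cooperation survive when entry is nearly free and patience is fixed?

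Earlier work does not answer these questions. Sufficient discount factors for cooperative power control without private traffic are given in \cite{LL,XPS,XS}. With private values and a fixed number of players, efficiency as $\delta\to1$ is established in \cite{FLM,OS}. Convergence rates are obtained in \cite{BGS,BJ}, where a planner enforces the allocation and nobody can seize the resource. Large populations are studied in \cite{PRU,SW}, where the obstacle to cooperation is noisy monitoring. Here monitoring is perfect, and the obstacle is the size of the one-slot gain. Closest in spirit are the complete-information oligopoly models of \cite{Lambson,BS}, in which collusion depends on how that gain scales with the number of firms. In a shared band the operators can choose this scaling, through the interference they agree to tolerate.

In this paper, we first prove a sharp tradeoff between the total rate in a slot and the rate available to an intruder. It implies that static sharing collapses to uncoordinated sharing once $n^\alpha(1-\delta)$ exceeds a constant, where $\alpha$ is the exponent of the utility near zero bandwidth. For linear utilities the threshold is exact for every $n$.

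The main result concerns dynamic sharing among symmetric operators with i.i.d.\ traffic. We split the band into an exclusive part, which is efficient but tempting, and a common part, in which everyone transmits subject to an energy budget. Interference in the common part holds an intruder's rate to $O(1/n)$, while power can still follow traffic. We prove that the best split is asymptotically optimal among all direct equilibria, except possibly at countably many values of $\lim n^\alpha(1-\delta)$. Among all public equilibria, we obtain the exact threshold for full efficiency, the exact limit as $n^\alpha(1-\delta)\to\infty$, and the whole curve for linear utilities. We then apply the scheme to entry.

Several ingredients are borrowed. Budgets over blocks of slots come from Jackson and Sonnenschein \cite{JS}, and division in proportion to bids from Shapley and Shubik \cite{SS}. Guarantees for a budgeted bidder against arbitrary rivals appear in \cite{GBI}. The static converse uses the extremal-equilibrium reasoning of \cite{Abreu}. The dynamic converse uses the principle that continuation values cannot often make large moves, as in \cite{SW23}. That the prospect of later entry affects earlier entry goes back at least to \cite{Bernheim}.

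Section~\ref{sec:model} gives the model. Sections~\ref{sec:static} and~\ref{sec:dynamic} treat static and dynamic sharing, Section~\ref{sec:num} evaluates an example, and Section~\ref{sec:con} concludes. The longer proofs are in the appendices.

\section{System Model}\label{sec:model}

We use the model of \cite{TGH} with Shannon rates and symmetric operators. The band is $[0,1]$. In each slot, operator $i\in\{1,\dots,n\}$ chooses a PSD $p^i:[0,1]\to[0,P]$, normalized by the noise. PSDs that agree almost everywhere are identified. The \emph{effective bandwidth} of operator $i$ is
\begin{align}
x^i=\rho\int_0^1\ln\Big(1+\frac{p^i(f)}{1+\sum_{j\ne i}p^j(f)}\Big)\diff f,\qquad \rho=\frac1{\ln(1+P)} .
\end{align}
A slot is \emph{orthogonal} if at most one operator transmits at each frequency. Under \emph{full-spectrum sharing}, $p^i\equiv P$ for all $i$, and each operator obtains
\begin{align}
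w_n=\rho\ln\Big(1+\frac{P}{1+(n-1)P}\Big).
\end{align}
Note that $nw_n\to\rho$. We write $\sigma=w_2$. We assume $P>e-1$, so that $\rho<1$.\footnote{The interference-limited condition of \cite{TGH} reads $\sup_{n\ge2}nw_n<1$. By Lemma~\ref{lem:slot} and $nw_n\to\rho$, it is equivalent to $P>e-1$. The value $1.62$ quoted there accounts only for $n=2$.}

The traffic intensities $\Lambda^i_t$ are i.i.d.\ across operators and slots, with finite support. The highest level is $h$, and its probability is $q>0$. The one-slot utility is $\pi(x^i,\Lambda^i_t)$, where:
\begin{itemize}
\item[a)] $\pi(\cdot,\lambda)$ is continuous, strictly increasing and concave on $[0,\infty)$, and $\pi(0,\lambda)=0$;
\item[b)] $\pi$ is supermodular, so in particular $\pi(x,\lambda)\le\pi(x,h)$;
\item[c)] $\pi(x,\lambda)/x^\alpha\to a_\lambda$ as $x\downarrow0$, for some $\alpha\in(0,1]$ and constants $a_\lambda>0$ that are not all equal.
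\end{itemize}
This covers the Cobb--Douglas example of \cite{TGH}. The case $\alpha=1$ covers utilities with a finite, traffic-dependent slope at zero. We call $\pi$ \emph{linear} if $\pi(x,\lambda)=a_\lambda x$. Put $u(x)=\Exp\pi(x,\Lambda)$ and
\begin{align}
\mu=\Exp a_\Lambda,\qquad A=\begin{cases}\big(\Exp a_\Lambda^{1/(1-\alpha)}\big)^{1-\alpha},&\alpha<1,\\ a_h,&\alpha=1.\end{cases}
\end{align}
Then $A>\mu$. We also use
\begin{align}
M=\sup_n n^\alpha\pi(1/n,h)<\infty,\qquad v_n=n^\alpha u(w_n)\to\mu\rho^\alpha .
\end{align}

In each slot, every operator privately learns its traffic. The operators then send simultaneous public messages (real numbers), observe an independent public random signal, and choose their PSDs, which become public. The revenue of operator $i$ is
\[
V^i=(1-\delta)\,\Exp\sum_{t\ge0}\delta^t\pi(x^i_t,\Lambda^i_t).
\]
By always using full power, an operator secures $u(w_n)$. Permanent full-spectrum sharing is an equilibrium with exactly this revenue.

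Throughout, an \emph{equilibrium} is a perfect public equilibrium. This is a perfect Bayesian equilibrium in which each operator's possibly random choices depend only on public information and its current traffic. Deviations are unrestricted. An equilibrium is \emph{static} if no choice depends on traffic. It is \emph{direct} if the PSDs are determined by the public information available when they are chosen. Messages in a direct equilibrium may be random and need not be truthful. All sharing profiles of \cite{TGH} have this form. Each of the three classes is closed under taking the continuation from the start of a slot.

\section{Static Sharing Schemes}\label{sec:static}

We begin with the tradeoff behind all of our converses. For given PSDs, let $X=\sum_ix^i$. Let $\bar x^i$ be the effective bandwidth of operator $i$ if it alone switches to full power. Let
\[
\tau=\rho\int_0^1\ln\Big(1+\frac{P}{1+\sum_jp^j(f)}\Big)\diff f
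\]
be the effective bandwidth of an outside intruder. Clearly $\max\{\tau,x^i\}\le\bar x^i\le1$. Define
\begin{align}
b(y)=\rho+(1-\rho)y,\qquad \beta_n=\frac{1-nw_n}{(n-1)\sigma}.
\end{align}

\begin{lemma}\label{lem:slot}
For $n\ge2$ we have $\beta_n>0$, and all PSDs satisfy
\begin{align}
X&\le b(\min\{1,\tau/\sigma\}),\label{eq:trade}\\
X-nw_n&\le\beta_n\sum_i(\bar x^i-x^i).\label{eq:trade2}
\end{align}
\end{lemma}

The consequence $X\le1$ is known \cite{IH}. The lemma adds that a total above $\rho$ always comes with a proportional opportunity for an intruder.

\begin{proof}
Since $b(\min\{1,\cdot\})$ is concave, it suffices to prove both bounds at each frequency. So take the PSDs to be constant. Let $s=\sum_ip^i$, $z=P/(1+s)$ and $z_j=P/(1+jP)$. Then
\[
x^i=-\rho\ln\Big(1-\frac{p^i}{1+s}\Big),\qquad \tau=\rho\ln(1+z),\qquad \sigma=\rho\ln(1+z_1).
\]
By concavity, $\bar x^i-x^i=\rho\ln\big(1+\frac{P-p^i}{1+s}\big)\ge(1-p^i/P)\tau$. Hence
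\begin{align}\label{eq:gain}
\sum_i(\bar x^i-x^i)\ge(n-s/P)\tau .
\end{align}

Suppose $s\ge P$, so that $z_n\le z\le z_1$. By convexity, $x^i\le-\rho(p^i/P)\ln(1-z)$. Since $s/P=1/z-1/P$,
\[
X\le G(z):=-\rho\Big(\frac1z-\frac1P\Big)\ln(1-z)=\rho+\rho\sum_{l\ge1}\Big(\frac1{l+1}-\frac1{Pl}\Big)z^l .
\]
The coefficients with $l\ge2$ are positive because $P>3/2$, so $G$ is convex. Moreover $G(0)=\rho$, $G(z_1)=1$ and $G(z_n)=nw_n$. Thus $G(z)\le b(z/z_1)$, which gives $nw_n<1$. Concavity of the logarithm gives $z/z_1\le\tau/\sigma\le1$, and \eqref{eq:trade} follows. Convexity of $G$ on $[z_n,z_1]$ gives
\[
\frac{X-nw_n}{1-nw_n}\le\frac{z-z_n}{z_1-z_n}=\frac{(n-s/P)z}{(n-1)z_1}\le\frac{(n-s/P)\tau}{(n-1)\sigma}.
\]
Together with \eqref{eq:gain}, this proves \eqref{eq:trade2}.

If $s<P$, then $\prod_i(1-\frac{p^i}{1+s})\ge\frac1{1+s}$, so $X\le\rho\ln(1+s)\le1$. Also $\tau\ge\sigma$ and $n-s/P\ge n-1$. Both bounds follow.
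\end{proof}

Below, a prime denotes the right derivative with respect to bandwidth.

\begin{theorem}\label{thm:static}
Let $n\ge2$. If
\begin{align}\label{eq:static}
\frac{\delta}{1-\delta}<\frac{\pi'(1,h)}{\beta_n\,u'(w_n)},
\end{align}
then every static equilibrium uses full-spectrum sharing in every slot. If $\pi$ is linear and \eqref{eq:static} fails, then equal orthogonal sharing is the outcome of a static equilibrium.
\end{theorem}

\begin{proof}
Let $\Gamma\in[0,\infty)$ be the supremum of $\sum_i(V^i-u(w_n))$ over static equilibria. Take one such equilibrium, and let $D=\Exp\sum_i(\bar x^i-x^i)$ in slot 0. An operator with traffic $h$ may switch to full power forever. Since play is independent of traffic, summing the resulting $n$ constraints gives
\[
(1-\delta)\pi'(1,h)D\le\delta\Gamma .
\]
By concavity of $u$ and \eqref{eq:trade2},
\[
\sum_i(V^i-u(w_n))\le(1-\delta)u'(w_n)\beta_nD+\delta\Gamma\le\delta\Big(1+\frac{\beta_nu'(w_n)}{\pi'(1,h)}\Big)\Gamma .
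\]
Under \eqref{eq:static} the coefficient of $\Gamma$ is below 1. Hence $\Gamma=0$ and $D=0$, so all operators use full power. The same holds in every continuation.

For linear $\pi$, enforce equal orthogonal sharing by permanent reversion to full-spectrum sharing. This is an equilibrium if $(1-\delta)a_h(1-1/n)\sigma\le\delta\mu(1/n-w_n)$, which is the negation of \eqref{eq:static}.
\end{proof}

Since $\beta_nu'(w_n)\le\beta_nu(w_n)/w_n=O(n^{-\alpha})$, no static cooperation survives once $n^\alpha(1-\delta)$ exceeds a constant.

\section{Dynamic Sharing Schemes}\label{sec:dynamic}

Call $n^{\alpha-1}\sum_iV^i$ the \emph{normalized revenue}. Let $R(n,\delta)$ be its supremum over all equilibria, and $R_d(n,\delta)$ its supremum over direct equilibria. Full-spectrum sharing gives $v_n\to\mu\rho^\alpha$. The following bound holds even without incentive constraints.

\begin{lemma}\label{lem:welfare}
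There is a sequence $\epsilon_n\to0$, identically zero if $\alpha=1$, such that any random PSDs, with any dependence on traffic, satisfy
\[
n^{\alpha-1}\Exp\sum_i\pi(x^i,\Lambda^i)\le A\,\Exp X^\alpha+\epsilon_n .
\]
Also, $n^{\alpha-1}\sum_i\pi(x^i,\Lambda^i)\le M$ always.
\end{lemma}

\begin{proof}
The last claim follows from $X\le1$ and concavity of $\pi(\cdot,h)$. If $\alpha=1$, use $\pi(x,\lambda)\le a_hx$. Let $\alpha<1$. For each $\eta>0$ there is $C_0$ with $\pi(x,\lambda)\le(1+\eta)a_\lambda x^\alpha+C_0x$ on $[0,1]$. H\"older's inequality bounds the left side by $(1+\eta)\Exp[A_nX^\alpha]+C_0n^{\alpha-1}$, where
\[
A_n=\Big(\frac1n\sum_ia_{\Lambda^i}^{1/(1-\alpha)}\Big)^{1-\alpha}.
\]
The law of large numbers gives $\Exp|A_n-A|\to0$, and $\eta$ is arbitrary.
\end{proof}

Thus the normalized revenue is at most $A+o(1)$. We refer to the limit $A$ as \emph{full efficiency}.

\subsection{Sharing with Overlap}

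The scheme has four parameters: a width $y\in[0,1]$, a block length $L$, a slack $\eta>0$, and a finite set of positive bids with minimum $\underline m\le1$ and maximum $\overline m$. Each operator has a budget of $(1+\eta)L$ per block. A bid from the set is \emph{admissible} if it leaves enough budget to bid $\underline m$ in all remaining slots of the block. No payments are made.

\begin{profile}\label{prof:overlap}
Play starts in the cooperation state.
\begin{itemize}
\item[I.] Cooperation state:
\begin{itemize}
\item[a.] Each operator $i$ announces an admissible bid $m^i$, chosen as described below.
\item[b.] The exclusive part $[0,y]$ is cut into intervals proportional to the bids. Each operator uses PSD $P$ on its own interval and is silent on the others.
\item[c.] On the common part $(y,1]$, operator $i$ uses PSD $Pm^i/\overline m$.
\end{itemize}
\item[II.] Punishment state: As soon as an inadmissible message or an unprescribed PSD is observed, all operators move to full-spectrum sharing forever.
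\end{itemize}
\end{profile}

To specify the bids, consider the $L$-slot \emph{block game}, in which only admissible bids are available and steps b and c are automatic. Work backward from its last slot. After each history of bids, the current utilities and the continuation values define a finite Bayesian game. Select a mixed equilibrium of that game. The operators use the resulting strategies afresh in every block.

\begin{theorem}\label{thm:ach}
For every $\epsilon>0$ there exist $L$, $\eta$, a bid set, $n_0$ and $\delta_0<1$ with the following property. If $n\ge n_0$, $\delta\ge\delta_0$, and $y\in[0,1]$ satisfies
\begin{align}\label{eq:ach}
n^\alpha(1-\delta)\,\pi(\sigma y,h)\le Ab(y)^\alpha-\mu\rho^\alpha-\epsilon,
\end{align}
then Profile~\ref{prof:overlap} is a direct equilibrium in which each operator earns at least $(Ab(y)^\alpha-\epsilon)n^{-\alpha}$.
\end{theorem}

The proof is in Appendix~\ref{app:ach}. At $y=0$ the left side of \eqref{eq:ach} vanishes. Hence \emph{one fixed discount factor sustains, for all large $n$, nearly $A/\mu$ times the full-spectrum revenue}. The factor $A/\mu$ can be arbitrarily large when traffic is bursty. In this case each PSD depends only on the operator's own bid, and the budget is simply a cap on energy per block.

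\subsection{The Revenue Limit}

For $\kappa\in[0,\infty)$, define
\begin{align}
F(\kappa)&=\max\big\{Ab(y)^\alpha:\ y\in[0,1],\ \ \kappa\,\pi(\sigma y,h)\le Ab(y)^\alpha-\mu\rho^\alpha\big\},\label{eq:F}\\
\kappa^*&=\frac{A-\mu\rho^\alpha}{\pi(\sigma,h)} .
\end{align}
Define $\overline F$ in the same way as $F$, with $\pi(\sigma y,h)$ replaced by its chord $y\pi(\sigma,h)$. Both functions are nonincreasing, equal $A$ exactly when $\kappa\le\kappa^*$, and tend to $A\rho^\alpha$ as $\kappa\to\infty$. Write $F(\kappa+)$ for the right limit, and set $F(\infty)=F(\infty+)=\overline F(\infty)=A\rho^\alpha$.

\begin{theorem}\label{thm:main}
Let $n\to\infty$ and $\delta\to1$ with $n^\alpha(1-\delta)\to\kappa\in[0,\infty]$.
\begin{itemize}
\item[(a)] $F(\kappa+)\le\liminf R_d\le\limsup R_d\le F(\kappa)$. In particular, $R_d\to F(\kappa)$ for all but countably many $\kappa$.
\item[(b)] $\limsup R\le\overline F(\kappa)$. For $\kappa=\infty$ this holds even if $\delta$ does not tend to 1.
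\item[(c)] If $\kappa>\kappa^*$, then direct equilibria in which every slot is either orthogonal or full-spectrum have normalized revenue tending to $\mu\rho^\alpha$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:main}. Since $R\ge R_d$, full efficiency is attained for $\kappa<\kappa^*$, and no equilibria attain it for $\kappa>\kappa^*$. Likewise $R\to A\rho^\alpha$ when $\kappa=\infty$. For linear utilities, $F=\overline F$ is continuous, so $R\to F(\kappa)$ for every $\kappa$, with
\begin{align}
F(\kappa)=\rho A+\frac{\rho(1-\rho)(A-\mu)}{\kappa\sigma-1+\rho}\qquad\text{for }\kappa\ge\kappa^* .
\end{align}

Part (c) covers the profiles of \cite{TGH} with any trading policy, balance limit or punishment length. Above the threshold such schemes gain nothing in the limit, whereas overlap gains a factor of at least $A/\mu$.

The constraint in \eqref{eq:F} compares the temptation of a high-traffic operator with the average surplus. It is not evident that this constraint is necessary. A scheme could hold occasional orthogonal slots, and in those slots promise extra future revenue to just the operators who report high traffic. The main step of the proof shows that such promises can be made in only a vanishing fraction of slots.

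\subsection{Entry Problem}

Suppose an infinite sequence of operators arrives before slot 0. Each sees the earlier decisions, and either invests $c>0$ or leaves with nothing. The investors then play the repeated game. If infinitely many invest, their revenues are zero. This is the entry problem of \cite{TGH} with all entry preceding transmission.

The equilibrium of \cite{TGH} admits $n^*=\max\{n:u(w_n)\ge c\}$ operators. Fewer incumbents cannot deter entry by interference alone, since the entrant recovers $c$ even if they all jam it. They can, however, deter it by welcoming further entrants. Overlap makes this threat credible with patience that does not depend on $c$.

Fix $\nu\in(\mu\rho^\alpha,A\rho^\alpha)$ and $d$ with $\mu\rho^\alpha<\mu d^\alpha<\nu$. Let $N=\lceil(\nu/c)^{1/\alpha}\rceil$, and let $\mathcal E$ be an equilibrium for $n\ge1$ operators.

\begin{profile}\label{prof:entry}
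An arrival who finds $j$ earlier investors invests if and only if $j<n$ or $n<j<N$. Roles are assigned in order of investment.
\begin{itemize}
\item If exactly $n$ invest, they play $\mathcal E$.
\item If $N>n$ and exactly $N$ invest, investor $n+1$ uses only an exclusive interval of width $d/N$, at PSD $P$. The others run Profile~\ref{prof:overlap} with $y=0$ on the rest of the band. Any violation leads to permanent full-spectrum sharing by all.
\item Otherwise, the investors use full-spectrum sharing.
\end{itemize}
\end{profile}

\begin{theorem}\label{thm:entry}
There exist $c_0>0$, $\delta_1<1$ and parameters for Profile~\ref{prof:overlap} such that the following holds for all $c\le c_0$ and $\delta\ge\delta_1$. For every $n$ and every equilibrium $\mathcal E$ in which each operator earns at least $c$, Profile~\ref{prof:entry} is an equilibrium of the entry game.
\end{theorem}

Let $\Omega(c)$ be the largest total revenue, net of investment, available to a planner who chooses $n$, observes traffic and dictates the PSDs. Let $\mathrm{Eff}(c,\delta)$ be the supremum of the expected net revenue over equilibria of the entry game, divided by $\Omega(c)$.

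\begin{theorem}\label{thm:eff}
Let $c\to0$ with $\delta<1$ fixed.
\begin{itemize}
\item[(a)] If $c$ avoids the countable set $\{u(w_n)\}$, then equilibria that use static sharing after every entry history have net revenue $o(\Omega(c))$.
\item[(b)] If $\alpha=1$, then $\liminf_{c\to0}\mathrm{Eff}(c,\delta)$ tends to 1 as $\delta\to1$.
\item[(c)] If $\alpha<1$, then $\limsup_{c\to0}\mathrm{Eff}(c,\delta)\le\rho$ for every $\delta<1$, and $\liminf_{c\to0}\mathrm{Eff}(c,\delta)$ tends to $\rho$ as $\delta\to1$.
\end{itemize}
\end{theorem}

Both theorems are proved in Appendix~\ref{app:entry}. The fraction $\rho=1/\ln(1+P)$ in (c) does not depend on the traffic law or on the value of $\alpha<1$.

\section{Numerical Results}\label{sec:num}

We evaluate the limits for the Cobb--Douglas utility of \cite{TGH}. Up to a constant factor it is $a_\lambda x^{0.9}$, with $a_0=1$ and $a_1=5$. Take equally likely traffic levels and $P=100$. Then $\rho\approx0.217$, $\sigma\approx0.149$, $\mu=3$, $A\approx4.67$ and $\kappa^*\approx4.33$.

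Here $A\rho^{1-\alpha}>\mu$. Differentiation in $1/y$ then shows that $(Ab(y)^\alpha-\mu\rho^\alpha)/y^\alpha$ is strictly decreasing in $y$, so $F$ is continuous. Table~\ref{tab} lists the limits. The optimal exclusive part shrinks quickly: half of the band is common when $\kappa$ is about $6\%$ above the threshold.

\begin{table}[h]
\centering
\caption{Best limiting revenue of direct equilibria, relative to full-spectrum sharing}\label{tab}
\begin{tabular}{l|ccccc}
$\kappa$ & $<4.33$ & $4.60$ & $7.02$ & $32.1$ & $\infty$\\ \hline
Optimal exclusive width $y$ & 1 & 0.5 & 0.1 & 0.01 & 0\\
All direct equilibria & 6.16 & 3.94 & 2.05 & 1.61 & 1.56\\
Orthogonal and full-spectrum slots only & 6.16 & 1 & 1 & 1 & 1
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:con}

For symmetric colocated operators with i.i.d.\ traffic, efficient sharing is limited by an explicit threshold on $n^\alpha(1-\delta)$. Beyond it, operators can still cooperate by keeping enough interference to make intrusion unattractive. The threshold matters when operators are numerous, short-lived, or slow to react to violations.

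One gap remains apart from the jumps of $F$. For nonlinear utilities and $\kappa^*<\kappa<\infty$, we have not determined whether equilibria with privately chosen PSDs can exceed $F(\kappa)$. They cannot exceed $\overline F(\kappa)$.

\appendices
\section{Proof of Theorem~\ref{thm:ach}}\label{app:ach}

Choose $\eta\in(0,\min\{1,A\})$ so small that, for all $y\in[0,1]$,
\begin{align}\label{eq:g}
g(y):=(1-\eta)\big[(A-\eta)(1+2\eta)^{-\alpha}b(y)^\alpha-\eta\big]\ge Ab(y)^\alpha-\epsilon/4 .
\end{align}
Choose bids $m_\lambda>0$ with $\Exp m_\Lambda=1$ and $\Exp[a_\Lambda m_\Lambda^\alpha]\ge A-\eta$. For $\alpha<1$, take $m_\lambda$ proportional to $a_\lambda^{1/(1-\alpha)}$. For $\alpha=1$, make all bids except $m_h$ small. Let $K=a_h(\overline m/\underline m)^\alpha$. By the law of large numbers, we can choose $L$ with
\begin{align}\label{eq:overflow}
\Prob\Big(\sum_{t<L}m_{\Lambda^i_t}>(1+\eta)L\Big)\le\eta/K .
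\end{align}
These choices do not depend on $n$, $\delta$ or $y$.

\emph{1) Bandwidths.} On the common part, the rate of operator $i$ per unit of bandwidth is
\[
-\ln\Big(1-\frac{m^i}{\sum_jm^j+\overline m/P}\Big)\ge\frac{m^i}{\sum_jm^j+\overline m/P}.
\]
Adding the exclusive part gives
\begin{align}\label{eq:xlow}
x^i\ge\frac{b(y)m^i}{nQ^i},\qquad Q^i=\frac1n\Big(\sum_{j\ne i}m^j+\overline m+\frac{\overline m}P\Big)\ge\underline m .
\end{align}
By switching to full power, operator $i$ obtains at most $\sigma y$ from the other exclusive intervals and at most $\overline m/(n\underline m)$ from its own. It obtains at most $\overline m/((n-1)\underline m)$ from the common part. With $C=3\overline m/\underline m$, therefore,
\begin{align}\label{eq:xup}
\bar x^i\le\sigma y+C/n .
\end{align}

\emph{2) A guarantee in the block game.} Fix any admissible strategies of the other operators. Let operator $i$ bid $m_{\Lambda^i_t}$ whenever this is admissible, and $\underline m$ otherwise. Define
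\[
\xi_t=a_{\Lambda^i_t}\big(b(y)m_{\Lambda^i_t}/Q^i_t\big)^\alpha\le K .
\]
For large $n$, the rivals' budgets give $\frac1L\sum_{t<L}Q^i_t\le1+2\eta$ on every path. Bids are simultaneous, so $Q^i_t$ is independent of $\Lambda^i_t$. By convexity of $Q\mapsto Q^{-\alpha}$,
\[
\frac1L\sum_{t<L}\Exp\xi_t\ge(A-\eta)b(y)^\alpha(1+2\eta)^{-\alpha}.
\]
Outside the event in \eqref{eq:overflow}, all the desired bids are admissible. The lower bound in \eqref{eq:xlow} is at most $C/n$. So condition c) gives $n^\alpha\pi(x^i_t,\Lambda^i_t)\ge(1-\eta)\xi_t$ outside that event, for large $n$. Utilities are nonnegative, so the expected undiscounted utility over the block is at least $Lg(y)n^{-\alpha}$. Note that $g(y)>0$ by \eqref{eq:ach} and \eqref{eq:g}.

The strategies obtained by backward induction form an equilibrium of the block game. Each operator therefore receives a discounted block utility of at least $\delta^LLg(y)n^{-\alpha}$. Since $(1-\delta)L\ge1-\delta^L$, its revenue from the start of any block is at least $\delta^Lg(y)n^{-\alpha}$. At any decision point in the cooperation state, the next block begins within $L$ slots. Conforming is thus worth at least
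\begin{align}\label{eq:conform}
\delta^{2L}g(y)n^{-\alpha}\ge\big(Ab(y)^\alpha-\epsilon/2\big)n^{-\alpha},
\end{align}
provided that $(1-\delta_0^{2L})A\le\epsilon/4$. This also proves the revenue claim.

\emph{3) One-shot deviations.} Payoffs are bounded and discounted, so it suffices to check one decision at a time. At the bidding stage, beliefs about the others' traffic equal the prior. At the PSD stage they are irrelevant, because the others' PSDs and continuation strategies are determined by public information.

A different admissible bid does not affect later blocks, and it is unprofitable within the block by construction. An unprescribed PSD triggers punishment. By \eqref{eq:xup} and concavity,
\[
\pi(\bar x^i,\lambda)\le\pi(\sigma y,h)+C\pi(1/n,h).
\]
So this deviation is worth at most $n^{-\alpha}$ times
\begin{align}\label{eq:dev}
n^\alpha(1-\delta)\pi(\sigma y,h)+(1-\delta)CM+v_n .
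\end{align}
An inadmissible message triggers punishment in the same slot. Since $w_n\le1/n$, the same bound applies. Choose $\delta_0$ and $n_0$ so that also $(1-\delta_0)CM\le\epsilon/4$ and $v_n\le\mu\rho^\alpha+\epsilon/4$. By \eqref{eq:ach}, expression \eqref{eq:dev} is then at most $Ab(y)^\alpha-\epsilon/2$, and \eqref{eq:conform} shows that neither deviation gains. In the punishment state, full power is a best response. \hfill$\square$

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\emph{1) Achievability.} Let $\kappa<\kappa'<\infty$, and let $y$ attain $F(\kappa')$. Since $A>\mu$, we have $y>0$. The constraint in \eqref{eq:F} is therefore strict at $(\kappa,y)$. For every small $\epsilon$, Theorem~\ref{thm:ach} eventually applies, so $\liminf R_d\ge F(\kappa')$. Let $\kappa'\downarrow\kappa$. For $\kappa=\infty$, use $y=0$.

\emph{2) The incentive constraint.} We treat the two converses together. For direct equilibria, put $r=R_d(n,\delta)$ and $\psi(y)=\pi(\sigma y,h)$. For all equilibria, put $r=R(n,\delta)$ and $\psi(y)=y\pi(\sigma,h)$. In both cases $v_n\le r\le M$. Let $k=n^\alpha(1-\delta)$, and fix an equilibrium in the class.

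Let $\mathcal H_t$ be the public history before slot $t$. Let $\mathcal G_t$ also include the messages and the public signal of slot $t$. Consider $n^\alpha$ times the discounted average utility of operator $i$ from slot $t$ onward. Let $S^i_t$ be its conditional expectation given $\mathcal H_t$, and $U^i_t$ its conditional expectation given $(\mathcal G_t,\Lambda^i_t)$. These variables are nonnegative, and
\begin{align}\label{eq:mart}
\Exp[U^i_t\mid\mathcal H_t]=S^i_t,\qquad U^i_t\ge\delta\,\Exp[S^i_{t+1}\mid\mathcal G_t,\Lambda^i_t],\qquad\frac1n\sum_iS^i_t\le r .
\end{align}
The second relation holds because later play depends on the past only through $\mathcal H_{t+1}$. The third holds because continuations remain in the class.

Let $Y_t=\Exp[\min\{1,\tau_t/\sigma\}\mid\mathcal G_t]$. Lemmas~\ref{lem:slot} and~\ref{lem:welfare} and Jensen's inequality give
\begin{align}\label{eq:rev}
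n^{\alpha-1}\sum_iV^i\le(1-\delta)\sum_t\delta^tA\,\Exp\big[b(Y_t)^\alpha\big]+\epsilon_n .
\end{align}
We also have $\Exp[\pi(\tau_t,h)\mid\mathcal G_t]\ge\psi(Y_t)$. In the direct case this is because $\mathcal G_t$ determines $\tau_t$. In the general case it follows from $\pi(\tau,h)\ge\min\{1,\tau/\sigma\}\pi(\sigma,h)$.

After seeing $\mathcal G_t$, operator $i$ may switch to full power forever. Its bandwidth $\bar x^i_t\ge\tau_t$ depends only on the others' PSDs. Given $\mathcal G_t$, those PSDs are independent of $\Lambda^i_t$, because traffic is independent and each message depends only on $\mathcal H_t$ and its sender's traffic and randomness. Hence, almost surely,
\begin{align}\label{eq:IC}
U^i_t\ge k\psi(Y_t)+\delta v_n\qquad\text{whenever }\Lambda^i_t=h .
\end{align}

\emph{3) Large promises are rare.} Fix $\gamma>0$, and let $E^i_t$ be the event that $S^i_t\le M+\gamma$ and $U^i_t\ge S^i_t+\gamma$. Put $\phi(s)=1-e^{-s}$. For all $S,U\ge0$,
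\[
\phi(S)+\phi'(S)(U-S)-\phi(U)=e^{-S}\big(e^{-(U-S)}-1+U-S\big)\ge0 .
\]
At $(S^i_t,U^i_t)$, this is at least $\zeta=e^{-M-\gamma}(e^{-\gamma}-1+\gamma)>0$ on $E^i_t$. By \eqref{eq:mart}, the linear term has mean zero. Since $\phi$ is increasing and concave with $\phi(0)=0$, \eqref{eq:mart} also gives $\Exp\phi(U^i_t)\ge\delta\,\Exp\phi(S^i_{t+1})$. Therefore
\[
\zeta\,\Prob(E^i_t)\le\Exp\phi(S^i_t)-\delta\,\Exp\phi(S^i_{t+1}).
\]
Multiplying by $\delta^t$ and summing yields
\begin{align}\label{eq:rare}
\sum_t\delta^t\,\Prob(E^i_t)\le1/\zeta .
\end{align}

\emph{4) Very tempting slots are rare.} Let $B_t$ be the event $k\psi(Y_t)+\delta v_n>r+2\gamma$. Let $J_t=\{i:S^i_t\le r+\gamma\}$. By \eqref{eq:mart} and Markov's inequality, $|J_t|\ge\theta n$, where $\theta=\gamma/(M+\gamma)$.

The set $J_t$ is determined before the traffic of slot $t$ is drawn. By Chebyshev's inequality, at least $q\theta n/2$ of its members have traffic $h$, except with probability at most $4/(q\theta n)$. On $B_t$, inequality \eqref{eq:IC} forces $E^i_t$ for each such member. Thus
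\[
\Prob(B_t)\le\frac4{q\theta n}+\frac2{q\theta n}\sum_i\Prob(E^i_t).
\]
By \eqref{eq:rare},
\begin{align}\label{eq:bad}
(1-\delta)\sum_t\delta^t\,\Prob(B_t)\le\frac4{q\theta n}+\frac{2(1-\delta)}{q\theta\zeta}.
\end{align}
This tends to zero uniformly over the class.

\emph{5) The converse for finite $\kappa$.} Pass to a subsequence on which $r$ tends to its upper limit $\bar r\ge\mu\rho^\alpha$. Let $y_\gamma$ be the largest $y\in[0,1]$ with
\[
\kappa\psi(y)\le\bar r-\mu\rho^\alpha+3\gamma .
\]
Far enough along the subsequence, $Y_t\le y_\gamma$ outside $B_t$. Applying \eqref{eq:rev} and \eqref{eq:bad} to every equilibrium in the class gives $\bar r\le Ab(y_\gamma)^\alpha$. As $\gamma\downarrow0$, the numbers $y_\gamma$ decrease to some $y_0$, and by continuity
\[
\kappa\psi(y_0)\le\bar r-\mu\rho^\alpha\le Ab(y_0)^\alpha-\mu\rho^\alpha .
\]
So $y_0$ is feasible in the definition of $F(\kappa)$ or $\overline F(\kappa)$, respectively, and $\bar r\le Ab(y_0)^\alpha$. This proves both upper bounds.

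\emph{6) The converse for $\kappa=\infty$.} Take the class of all equilibria. At least $qn/2$ operators have traffic $h$, except with probability at most $4/(qn)$. Averaging \eqref{eq:IC} over the operators and using \eqref{eq:mart} gives
\[
\Exp Y_t\le\frac{2M}{qk\,\pi(\sigma,h)}+\frac4{qn}\qquad\text{for all }t .
\]
By \eqref{eq:rev} and Jensen's inequality, $\limsup R_d\le\limsup R\le A\rho^\alpha$. This step does not use $\delta\to1$.

\emph{7) Part (c).} In an orthogonal slot $\tau_t\ge\sigma$, so $Y_t=1$ in a direct equilibrium. Since $\kappa>\kappa^*$,
\[
\lim\big(k\psi(1)+\delta v_n\big)>A\ge\limsup r .
\]
For small $\gamma$, every orthogonal slot therefore eventually lies in $B_t$. By Lemma~\ref{lem:welfare} and \eqref{eq:bad}, these slots contribute $o(1)$ to the normalized revenue. The full-spectrum slots contribute at most $v_n$. Every equilibrium earns at least $v_n$, and $v_n\to\mu\rho^\alpha$. \hfill$\square$

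\section{Proofs of Theorems~\ref{thm:entry} and~\ref{thm:eff}}\label{app:entry}

\begin{proof}[Proof of Theorem~\ref{thm:entry}]
As $c\to0$, we have $N^\alpha c\to\nu$, $N^\alpha u(w_N)\to\mu\rho^\alpha$ and $N^\alpha u(d/N)\to\mu d^\alpha$. Fix $\nu'\in(\nu,A\rho^\alpha)$. For small $c$,
\begin{align}\label{eq:order}
u(w_N)<u(d/N)<c<\nu'N^{-\alpha}.
\end{align}

We first check the continuation with $N$ investors. Use the parameters of Appendix~\ref{app:ach} with $\epsilon=A\rho^\alpha-\nu'$, and define the block game for the $N-1$ bidders on their reduced band. The bound \eqref{eq:xlow} is multiplied by $1-d/N$. By concavity, the guarantee \eqref{eq:conform} shrinks by at most that factor. So for large $N$ and $\delta\ge\delta_0$, conforming is always worth at least $\nu'N^{-\alpha}$ to each bidder. For investor $n+1$, whose messages are ignored, it is always worth at least $\delta u(d/N)$.

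Any of the $N$ operators obtains at most $(C+d)/(N-1)$ by switching to full power. As in \eqref{eq:dev}, a violation is worth at most $(C'(1-\delta)+v_N)N^{-\alpha}$, where $C'=2(C+d)M$. Both $\nu'$ and $\mu d^\alpha$ exceed $\lim v_N=\mu\rho^\alpha$. Hence no violation gains once $c\le c_0$ and $\delta\ge\delta_1$, for suitable constants $c_0$ and $\delta_1$. Admissible changes of bid do not gain, by construction. This continuation is thus an equilibrium, as are the other two.

Now consider an arrival who finds $j$ investors, and suppose it invests.
\begin{itemize}
\item If $j<n$, the final number is $n$, and it earns at least $c$.
\item If $j=n<N$, the final number is $N$, and it earns $u(d/N)<c$.
\item If $n<j<N$, the final number is $N$, and it earns more than $c$ by \eqref{eq:order}.
\item If $j\ge\max\{n,N\}$, nobody follows, and it earns $u(w_{j+1})<c$.
\end{itemize}
The prescribed decision is optimal in each case.
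\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eff}]
(a) As $c\to0$, $n^*\to\infty$. For small $c$, Theorem~\ref{thm:static} then forces full-spectrum sharing whenever at least $n^*$ operators invest. So an arrival who finds at least $n^*$ investors stays out. An arrival who finds fewer can secure $u(w_{n^*})>c$, and so it invests. Exactly $n^*$ operators enter.

Since $u(w_{n^*+1})<c$ and $u(w_{n^*+1})/u(w_{n^*})\to1$, the net revenue is $n^*(u(w_{n^*})-c)=o(n^*c)$. On the other hand,
\[
\Omega(c)\ge n^*\big(u(1/n^*)-c\big)=(\rho^{-\alpha}-1+o(1))\,n^*c .
\]

(b) By Lemma~\ref{lem:welfare}, $\Omega(c)\le A$. Given a small $\epsilon$, apply Theorem~\ref{thm:ach} with $n=n_0$ and $y=1$. For all $\delta$ close enough to 1, each operator earns at least $(A-\epsilon)/n_0$. For small $c$, Theorem~\ref{thm:entry} makes this an outcome of the entry game, with net revenue at least $A-\epsilon-n_0c$.

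(c) For $B>0$,
\begin{align}\label{eq:omega}
\max_{s>0}\big(Bs^{1-\alpha}-cs\big)=\omega B^{1/\alpha}c^{1-1/\alpha},\qquad\omega=\alpha(1-\alpha)^{(1-\alpha)/\alpha}.
\end{align}
The maximizer satisfies $Bs^{-\alpha}=c/(1-\alpha)$. Both it and the maximum tend to infinity as $c\to0$, so rounding $s$ and discarding bounded populations have no asymptotic effect.

The planner's total revenue with $n$ operators is $(A+o(1))n^{1-\alpha}$, by Lemma~\ref{lem:welfare} and by Theorem~\ref{thm:ach} with $y=1$ and a discount factor close to 1. Hence $\Omega(c)\sim\omega A^{1/\alpha}c^{1-1/\alpha}$. For fixed $\delta$, Theorem~\ref{thm:main}(b) with $\kappa=\infty$ bounds the total equilibrium revenue by $(A\rho^\alpha+o(1))n^{1-\alpha}$. By \eqref{eq:omega}, $\limsup_{c\to0}\mathrm{Eff}\le\rho$.

Conversely, let $B=A\rho^\alpha-\epsilon$ with $\epsilon$ small, and let $n$ be the rounded maximizer in \eqref{eq:omega}. Take $\delta\ge\max\{\delta_0,\delta_1\}$ and $c$ small. Theorem~\ref{thm:ach} with $y=0$ gives each operator at least $Bn^{-\alpha}>c$. Theorem~\ref{thm:entry} then gives $\liminf_{c\to0}\mathrm{Eff}\ge(B/A)^{1/\alpha}$, which tends to $\rho$ as $\epsilon\to0$.
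\end{proof}

\begin{thebibliography}{99}
\bibitem{EPT} R. Etkin, A. Parekh, and D. Tse, ``Spectrum sharing for unlicensed bands,'' \emph{IEEE J. Sel. Areas Commun.}, vol. 25, 2007.
\bibitem{TGH} F. Teng, D. Guo, and M. L. Honig, ``Sharing of unlicensed spectrum by strategic operators,'' arXiv:1408.2572.
\bibitem{LL} M. Le Treust and S. Lasaulce, ``A repeated game formulation of energy-efficient decentralized power control,'' arXiv:1007.5004.
\bibitem{XPS} Y. Xiao, J. Park, and M. van der Schaar, ``Repeated games with intervention: Theory and applications in communications,'' arXiv:1111.2456.
\bibitem{XS} Y. Xiao and M. van der Schaar, ``Dynamic spectrum sharing among repeatedly interacting selfish users with imperfect monitoring,'' arXiv:1201.3328.
\bibitem{FLM} D. Fudenberg, D. Levine, and E. Maskin, ``The folk theorem with imperfect public information,'' \emph{Econometrica}, vol. 62, 1994.
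\bibitem{OS} W. Olszewski and M. Safronov, ``Efficient chip strategies in repeated games,'' \emph{Theoretical Economics}, vol. 13, 2018.
\bibitem{BGS} S. Balseiro, H. Gurkan, and P. Sun, ``Multiagent mechanism design without money,'' \emph{Operations Research}, vol. 67, 2019.
\bibitem{BJ} M. Blanchard and P. Jaillet, ``Near-optimal mechanisms for resource allocation without monetary transfers,'' arXiv:2408.10066.
\bibitem{PRU} M. M. Pai, A. Roth, and J. Ullman, ``An anti-folk theorem for large repeated games with imperfect monitoring,'' manuscript, 2014.
\bibitem{SW} T. Sugaya and A. Wolitzky, ``Repeated games with many players,'' manuscript, April 2026.
\bibitem{Lambson} V. E. Lambson, ``Self-enforcing collusion in large dynamic markets,'' \emph{J. Economic Theory}, vol. 34, 1984.
\bibitem{BS} W. A. Brock and J. A. Scheinkman, ``Price setting supergames with capacity constraints,'' \emph{Review of Economic Studies}, vol. 52, 1985.
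\bibitem{JS} M. O. Jackson and H. F. Sonnenschein, ``Overcoming incentive constraints by linking decisions,'' \emph{Econometrica}, vol. 75, 2007.
\bibitem{SS} L. Shapley and M. Shubik, ``Trade using one commodity as a means of payment,'' \emph{J. Political Economy}, vol. 85, 1977.
\bibitem{GBI} A. Gorokh, S. Banerjee, and K. Iyer, ``The remarkable robustness of the repeated Fisher market,'' in \emph{Proc. ACM Conf. Economics and Computation}, 2021.
\bibitem{Abreu} D. Abreu, ``On the theory of infinitely repeated games with discounting,'' \emph{Econometrica}, vol. 56, 1988.
\bibitem{SW23} T. Sugaya and A. Wolitzky, ``Monitoring versus discounting in repeated games,'' \emph{Econometrica}, vol. 91, 2023.
\bibitem{Bernheim} B. D. Bernheim, ``Strategic deterrence of sequential entry into an industry,'' \emph{RAND J. Economics}, vol. 15, 1984.
\bibitem{IH} H. Inaltekin and S. V. Hanly, ``Optimality of binary power control for the single cell uplink,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, 2012.
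\end{thebibliography}

\end{document}
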